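\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathtt T}}
\newcommand{\cH}{{\mathcal H}}
\DeclareMathOperator{\diag}{diag}

\title{A closest-pair proof of the extended Yuan's Lemma and its applications in optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results of {\it [G. Haeser. An extension of Yuan's Lemma and its applications in optimization. J. Optim. Theory Appl., 174(3):641--649, 2017]}: Yuan's Lemma for matrix sets of rank at most $2$, and the resulting second-order optimality condition with a single Lagrange multiplier. We select the convex combination of the matrices that is closest to the positive semidefinite cone. If it lies outside the cone, then a segment joining two of its eigenvectors contains a point where all the quadratic forms are negative. The proof has no induction or case analysis, and it uses neither Yuan's Lemma nor any convexity theorem for quadratic maps.

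{\bf Keywords:} Yuan's Lemma, quadratic forms, second-order optimality conditions.
\end{abstract}

\section{Introduction}

At a local minimizer of a nonlinear program satisfying the Mangasarian-Fromovitz constraint qualification, each critical direction has a Lagrange multiplier for which the Lagrangian has non-negative curvature along that direction. To obtain one multiplier for a whole cone of directions, two quantifiers must be exchanged. Yuan's Lemma \cite{yuan} permits this exchange for a segment of quadratic forms, and Baccari and Trad \cite{bt} applied it to problems whose multipliers form a bounded segment. Haeser \cite{haeser} showed that it is enough for the Hessians of the Lagrangian to span a space of dimension at most $2$.

We know of two proofs of Haeser's theorem, and each rests on an earlier theorem about several quadratic forms. The one in \cite{haeser} starts from Yuan's Lemma, in the version for cones of \cite{bt}, and removes matrices by induction, with cases according to the signs of their coefficients. Song and Xia \cite{sx} obtain a more general statement by applying the separation theorem to the joint range of the forms. The convexity of this range comes from Polyak's theorem \cite{polyak}, or, for rank $2$, from Dines's theorem \cite{dines}.

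Our purpose is to show that no such theorem is needed. We minimize a distance, diagonalize one matrix, and apply the intermediate value theorem to one quadratic form. Yuan's Lemma comes out as a special case.

The argument is in Section 2, together with the earlier ideas it draws on. Section 3 deduces the optimality condition. Section 4 shortens the application to quadratic constraints given in \cite{haeser}, and Section 5 has final comments.

{\bf Notation:} For symmetric matrices we use $\langle A,B\rangle=\mathrm{trace}(AB)=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|^2=\langle A,A\rangle$, which do not depend on the choice of orthonormal basis. The rank of a set of matrices is the dimension of its linear span. A first-order cone is a set $K=\{s+td_0\mid s\in S,\ t\geq0\}$, where $S\subseteq\R^n$ is a subspace and $d_0\in\R^n$. We call $A$ positive semidefinite on $K$ when $x^\T Ax\geq0$ throughout $K$.

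\section{The Extended Yuan's Lemma}

When $\cH$ is the convex hull of $A_1,\dots,A_m$, condition \eqref{each} below says that $\max_i x^\T A_ix\geq0$ on $K$, and the following statement is \cite[Lemma 2.2]{haeser}. For $m=2$ it is Yuan's Lemma.

\begin{lemma}\label{ext}
Let $\cH$ be a non-empty compact convex set of symmetric $n\times n$ matrices with rank at most $2$, and let $K\subseteq\R^n$ be a first-order cone. These two statements are equivalent:
\begin{gather}
\text{for each $x\in K$ there is $B\in\cH$ with $x^\T Bx\geq0$;}\label{each}\\
\text{some matrix in $\cH$ is positive semidefinite on $K$.}\label{one}
\end{gather}
\end{lemma}

\begin{proof}
Clearly \eqref{one} implies \eqref{each}. Suppose that \eqref{one} fails. Quadratic forms are even and $K\cup(-K)$ is a subspace. Restricting the forms to this subspace, which is a linear operation, we may assume $K=\R^n$.

Choose $A\in\cH$ and a positive semidefinite $P$ that minimize $\|P-A\|$. This is possible because $\cH$ is compact and the semidefinite cone is closed. Work in an orthonormal basis $e_1,\dots,e_n$ in which $A=\diag(a_i)$. Since \eqref{one} fails, $N=\{i\mid a_i<0\}$ is non-empty. Positive semidefinite matrices have non-negative diagonals, so minimizing entry by entry gives $P=\diag(\max\{a_i,0\})$. Define the linear functional
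\[
\ell(B)=\langle P-A,B\rangle=\sum_{i\in N}|a_i|B_{ii}.
\]
For $B\in\cH$, convexity of $\cH$ shows that $\|P-A-t(B-A)\|^2$ is minimized over $t\in[0,1]$ at $t=0$. Its derivative there is $-2\ell(B-A)$, so
\begin{equation}\label{vi}
\ell(B)\leq\ell(A)<0\quad\text{for all }B\in\cH.
\end{equation}

As $\ell(A)\neq0$, the kernel of $\ell$ in the span of $\cH$ has dimension at most $1$. Let $D$ span this kernel, with $D=0$ allowed. Every $B\in\cH$ then has the form
\[
B=\alpha A+\beta D,\qquad \alpha=\ell(B)/\ell(A)\geq1.
\]
Since $\sum_{i\in N}|a_i|D_{ii}=0$, there are $i,j\in N$, possibly equal, with $D_{ii}\leq0\leq D_{jj}$. By continuity, $x^\T Dx=0$ at some point $x$ of the segment $[e_i,e_j]$. Also $x^\T Ax<0$, because $a_i,a_j<0$. Hence $x^\T Bx=\alpha\,x^\T Ax<0$ for every $B\in\cH$, and \eqref{each} fails.
\end{proof}

The ingredients are classical. The passage to $K\cup(-K)$ is as in \cite{jll,sx}, the formula for $P$ is well known \cite{higham}, and \eqref{vi} is the usual inequality for a projection onto a convex set. Eigenvectors and continuity already appear in Yuan's proof \cite{yuan}, which follows the least eigenvalue along a segment of matrices. Closest to our argument are the proofs of the S-Lemma by Ben-Tal and Nemirovski \cite{bn} and by Sturm and Zhang \cite{sz}; see the survey \cite{pt}. There, duality supplies a positive semidefinite matrix, from which a vector is recovered by randomization or by a rank-one decomposition. What we have not seen elsewhere is the use of the closest pair to shorten this recovery. The matrix $P-A$ is supported on a subspace where $A$ is negative definite, so the sign of $x^\T Ax$ is automatic and only $D$ remains to be controlled.

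\begin{example}
Let $\cH$ be the convex hull of
\[
A_1=\diag(5,-5),\qquad A_2=\diag(-7,1),\qquad A_3=\diag(-2,-4).
\]
The closest pair is $A=\diag(-1,-2)$ and $P=0$, so $\ell(B)=B_{11}+2B_{22}$ and we may take $D=\diag(2,-1)$. Neither $e_1$ nor $e_2$ makes the three forms negative. The proof selects the direction $x=(1,\sqrt2)$, where their values are $-5$, $-5$ and $-10$.
\end{example}

\begin{example}
A counter-example of a known type (see \cite{ani}) shows where the rank is used. Let $\cH$ be the convex hull of
\[
\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}-\frac12I,\qquad\theta\in\Big\{0,\frac{2\pi}3,\frac{4\pi}3\Big\},
\]
which has rank $3$. At $x=(\cos\varphi,\sin\varphi)$ the forms equal $\cos(2\varphi-\theta)-\frac12$, so \eqref{each} holds. Every matrix of $\cH$ has trace $-1$, so \eqref{one} fails. Here $A=-\frac12I$, and the kernel of $\ell$ is the plane of traceless matrices, whose forms vanish together only at the origin.
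\end{example}

\section{The Second-order Optimality Condition}

Given $f:\R^n\to\R$, $h:\R^n\to\R^{p_1}$ and $g:\R^n\to\R^{p_2}$ of class $C^2$, we study the problem
\begin{equation}\label{nlp}
\text{Minimize }f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\leq0.
\end{equation}
Its Lagrangian is $L(x,\lambda,\mu)=f(x)+\lambda^\T h(x)+\mu^\T g(x)$, and derivatives of $L$ are in $x$. For a feasible $x^*$, write $I(x^*)=\{i\mid g_i(x^*)=0\}$. The multiplier set and the critical cone are
\begin{align*}
\Lambda(x^*)&=\{(\lambda,\mu)\mid\nabla L(x^*,\lambda,\mu)=0,\ \mu\geq0,\ \mu^\T g(x^*)=0\},\\
C(x^*)&=\{d\mid\nabla f(x^*)^\T d=0,\ \nabla h_i(x^*)^\T d=0\ \forall i,\ \nabla g_i(x^*)^\T d\leq0\ \forall i\in I(x^*)\}.
\end{align*}

\begin{definition}
The Mangasarian-Fromovitz constraint qualification (MFCQ) \cite{mf} holds at a feasible $x^*$ if the relation $\sum_i\lambda_i\nabla h_i(x^*)+\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)=0$, with all $\mu_i\geq0$, forces every coefficient to vanish.
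\end{definition}

At a local minimizer satisfying MFCQ, $\Lambda(x^*)$ is a non-empty compact polyhedron \cite{gauvin}. Like \cite{haeser} and \cite{sx}, we start from the textbook condition in which the multiplier depends on the direction.

\begin{theorem}[\cite{bs}]\label{classical}
If $x^*$ is a local minimizer of \eqref{nlp} at which MFCQ holds and $d\in C(x^*)$, then $d^\T\nabla^2L(x^*,\lambda,\mu)d\geq0$ for some $(\lambda,\mu)\in\Lambda(x^*)$.
\end{theorem}

Both of those papers quote this theorem, and the reader may do the same. For completeness we derive it from two standard first-order facts \cite{mf,bs}:
\begin{itemize}
\item Under MFCQ, for each $d\in C(x^*)$ there are $t_k\downarrow0$ and feasible points $z^k=x^*+t_kd+o(t_k)$.
\item Every local minimizer $x$ of a problem of the form \eqref{nlp} has a Fritz John multiplier, that is, a unit vector $(\rho,\lambda,\mu)$ with $\rho\geq0$, $\mu\geq0$, $\mu_ig_i(x)=0$ for all $i$, and $\rho\nabla f(x)+\sum_i\lambda_i\nabla h_i(x)+\sum_i\mu_i\nabla g_i(x)=0$.
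\end{itemize}

\begin{proof}
Assume $x^*=0$ and $f(0)=0$, and fix a closed ball centered at $0$ whose feasible points satisfy $f\geq0$. Let $x^k$ minimize $f(x)+\|x-z^k\|^2/t_k$ over these points. For large $k$, comparison with $z^k$ gives $\|x^k-z^k\|^2\leq t_kf(z^k)=o(t_k^2)$. Thus $x^k=t_kd+o(t_k)$ is interior to the ball, and the gradient of the added term at $x^k$ tends to zero. Along a subsequence, Fritz John multipliers $(\rho^k,\lambda^k,\mu^k)$ of these problems therefore converge to a Fritz John multiplier of \eqref{nlp} at $0$. By MFCQ its first entry is positive, and dividing by that entry gives $(\lambda,\mu)\in\Lambda(0)$. If $\mu_i>0$, then eventually $\mu_i^k>0$ and so $g_i(x^k)=0$. Consequently
\[
0\leq f(x^k)=L(x^k,\lambda,\mu)=\tfrac12t_k^2\,d^\T\nabla^2L(0,\lambda,\mu)d+o(t_k^2).\qedhere
\]
\end{proof}

We can now prove the main theorem of \cite{haeser}.

\begin{theorem}[{\cite[Theorem 3.2]{haeser}}]\label{main}
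Suppose that MFCQ holds at a local minimizer $x^*$ of \eqref{nlp}, and that the matrices $\nabla^2L(x^*,\lambda^i,\mu^i)$, taken at the vertices $(\lambda^i,\mu^i)$ of $\Lambda(x^*)$, form a set of rank at most $2$. Then each first-order cone $K\subseteq C(x^*)$ admits a multiplier $(\lambda,\mu)\in\Lambda(x^*)$ with
\[
d^\T\nabla^2L(x^*,\lambda,\mu)d\geq0\quad\text{for all }d\in K.
\]
\end{theorem}

\begin{proof}
The Hessian is affine in $(\lambda,\mu)$, so $\cH=\{\nabla^2L(x^*,\lambda,\mu)\mid(\lambda,\mu)\in\Lambda(x^*)\}$ is the convex hull of the Hessians at the vertices. It is therefore non-empty, compact, convex and of rank at most $2$. Theorem \ref{classical} gives \eqref{each}, and Lemma \ref{ext} gives \eqref{one}.
\end{proof}

The same proof applies whenever $K\cup(-K)$ is a subspace, that is, to the regular cones of \cite{jll}. It needs the rank assumption only for the restrictions of the forms to that subspace.

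\section{Application to Quadratic Constraints}

For symmetric $n\times n$ matrices $A_1,\dots,A_m$, Haeser also considers the problem
\begin{equation}\label{quad}
\text{Minimize }z\quad\text{subject to}\quad\tfrac12x^\T A_ix-z\leq0,\quad i=1,\dots,m,
\end{equation}
and verifies for it a conjecture of Andreani, Mart\'inez and Schuverdt \cite{ams}. The conjecture has since been proved in general by Mascarenhas \cite{masc}. To recover Haeser's result we use the following fact, which is obtained in \cite{haeser} by a computation in a basis of eigenvectors.

\begin{lemma}\label{dep}
Let $E\neq0$ and $F$ be symmetric matrices such that $Ex$ and $Fx$ are linearly dependent for every $x$. Then $F$ is a multiple of $E$.
\end{lemma}

\begin{proof}
Take $u$ with $Eu\neq0$. Then $Fu=cEu$ for some $c$, and $R=F-cE$ satisfies $Ru=0$. If $u^\T Ex\neq0$, then $Rx=\gamma Ex$ for some $\gamma$, and $\gamma\,u^\T Ex=u^\T Rx=(Ru)^\T x=0$ gives $Rx=0$. So $R$ vanishes outside a hyperplane, and hence $R=0$.
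\end{proof}

\begin{theorem}[\cite{haeser}]
Suppose that the origin is a local minimizer of \eqref{quad}, and that near the origin the rank of the Jacobian of the constraints exceeds its rank at the origin by at most one. Then some convex combination of $A_1,\dots,A_m$ is positive semidefinite.
\end{theorem}

\begin{proof}
The constraint gradients are $(A_ix,-1)$, so the Jacobian has rank $1+\dim\mathrm{span}\{(A_i-A_1)x\}_{i=1}^m$. The vectors $(A_i-A_1)x$ thus span at most a line for small $x$, and by scaling for all $x$. By Lemma \ref{dep}, the matrices $A_i-A_1$ are multiples of one matrix, so the convex hull $\cH$ of $A_1,\dots,A_m$ has rank at most $2$.

Given $x$, put $z=\frac12\max_ix^\T A_ix$. The points $(tx,t^2z)$ are feasible, and local minimality gives $z\geq0$. This is \eqref{each} for $K=\R^n$, and Lemma \ref{ext} applies.
\end{proof}

\section{Conclusions}

The theorem of \cite{haeser} can be proved at full strength without first treating the case of two matrices. The rank assumption enters once, to ensure that the kernel of a linear functional is spanned by one matrix. The proof also identifies a suitable multiplier in Theorem \ref{main}: any multiplier whose Hessian, restricted to the span of $K$, is nearest to the positive semidefinite cone.

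\end{document}
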